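# Worst-Case Limits of Generalized Jensen Inequalities with Application to Systems with Gamma- and Poisson-Distributed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Jensen inequalities improve stability conditions for delay systems by means of auxiliary functions. We determine how much $r$ such functions can achieve in the worst case, whatever inequality is used. The functionals considered are nonnegative quadratic forms in the state and $r$ scalar-weighted integrals of its past, plus integral terms with positive semidefinite nonincreasing weights and a fixed number of derivatives or shifts. Let $\mu$ be the $H_\infty$ norm seen by the delay block, and let $\mu_r$ be the largest level below which every stable system admits such a functional. For a gamma-distributed delay with integer shape $N\ge2$, scale $T$ and gap $h>0$, we prove that $\mu_r$ has the exact order $(1+rT/h)^N$ for $r>2N$. For a discrete delay distribution with a geometrically bounded tail and a non-algebraic generating function, $1/\mu_r$ is the $r$-th Hankel singular value up to logarithmic factors. For a fixed Poisson distribution this gives $\mu_r=(4r/(e\lambda))^{2r}r^{O(1)}$, whereas Poisson-weighted polynomials need asymptotically at least twice as many terms. The classical Jensen inequality attains all these rates, and the matching counterexamples have dimension independent of $r$.

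## 1 Introduction

Delays distributed over an infinite horizon occur in models of traffic, populations and communication networks. Their stability is often studied with a Lyapunov–Krasovskii functional (LKF), whose derivative is turned into a linear matrix inequality (LMI) by an integral inequality. Solomon and Fridman [15] used the Jensen inequality with a weight $K\ge0$:

$$\int_0^\infty K|\omega|^2\,d\theta\ \ge\ \Big(\int_0^\infty K\,d\theta\Big)^{-1}\Big|\int_0^\infty K\omega\,d\theta\Big|^2. \tag{1}$$

Liu, Fridman, Johansson and Xia [9] added the term $(\int Kg^2)^{-1}|\int Kg\omega|^2$ to the right-hand side, where $g$ is an auxiliary function with $\int Kg=0$. They also gave double-integral and summation versions. They asked how much such refinements gain for gamma- and Poisson-distributed delays, and showed gains on two examples.

More auxiliary functions have been used since. The Bessel–Laguerre inequality [11] carries the Legendre hierarchy of [14] over to infinite delays. Feng and Nguang [5] allow arbitrary weights and functions, and show that their bound is optimal once the functions are fixed. Higher-order augmentations for Poisson delays appear in [10]. For one finite delay, the Legendre conditions become necessary at an order that can be estimated from above [2]. It is also known that a sharper inequality may bring nothing unless the LKF is augmented with it [17].

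These works do not bound from below the number of auxiliary functions when the functions, the weights and the inequality may all be tailored to the system. Two questions thus remain.

**Question 1.** For gamma-distributed delays with a gap, what is the most that $r$ auxiliary functions can guarantee?

**Question 2.** What is the answer in discrete time, and are polynomial auxiliary functions a good choice for Poisson-distributed delays?

We answer both in a worst-case sense, for a class of LKFs that contains those of [9]. The main contribution is the impossibility part. We construct systems that are stable for every delay kernel, but along which no LKF of the class decreases. No bounding step enters this argument, so it applies to every integral inequality.

The attainability part combines familiar tools: the link between LKFs and small-gain conditions [18], and rational approximation of infinite-dimensional systems [1], [7], [8]. Approximation theory alone does not give the impossibility part, since an LKF need not come from an approximation of the kernel.

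Section 2 defines the class and proves two lemmas. Section 3 treats gamma-distributed delays. Sections 4 and 5 treat general discrete distributions and Poisson-distributed delays, and Section 6 concludes.

**Notations:** $P\succeq0$ means that $P$ is symmetric and positive semidefinite. We write $\partial=d/dt$, $\mathbf e_j$ for coordinate vectors, and $*$ for convolution over the whole past. A hat denotes a Laplace transform or, for a sequence, $\hat p(w)=\sum_{i\ge0}p(i)w^i$. The letter $\kappa$ denotes positive constants that may change from line to line. They depend only on $N,m$ in continuous time, and only on $p,m$ in discrete time.

## 2 Augmented functionals with $r$ auxiliary functions

### 2.1 Systems and functionals

Let $K$ be a probability density on $[0,\infty)$ and $p$ a probability distribution on $\{0,1,\dots\}$. Consider the real systems with state in $\mathbb R^n$

$$\dot x(t)=Ax(t)+B\,(K*Cx)(t), \tag{2}$$

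$$x(k+1)=Ax(k)+B\,(p*Cx)(k). \tag{3}$$

The matrix $A_1$ of [9] is $BC$. Put $\Delta(s)=sI-A-\hat K(s)BC$ for (2) and $\Delta(w)=I-wA-w\hat p(w)BC$ for (3). The system is *stable* if $\det\Delta\ne0$ on $\operatorname{Re}s\ge0$, respectively on $|w|\le1$. Its *sensitivity* is

$$\mu=\sup\|C\Delta^{-1}B\|,$$

taken over the same set. Thus $1/\mu$ is the small-gain margin against additive errors in the delay block.

Fix an integer $m\ge1$. The class $\mathcal L(r,m)$ consists of the functionals

$$V(t)=\eta^T(t)W\eta(t)+\int_0^\infty X^T(t-\theta)G(\theta)X(t-\theta)\,d\theta, \tag{4}$$

where

$$\eta=\operatorname{col}\{x,\zeta_1,\dots,\zeta_r\},\qquad \zeta_j=g_j*x,\qquad X=\operatorname{col}\{x,\dot x,\dots,x^{(m)}\}.$$

Here the $g_j$ are arbitrary real, scalar, locally integrable functions, $W\succeq0$, and $G(\theta)\succeq G(\theta')\succeq0$ for $\theta\le\theta'$. In discrete time the $g_j$ are arbitrary real sequences, $X(k)=\operatorname{col}\{x(k),\dots,x(k-m)\}$, and the integral becomes $\sum_{i\ge0}X^T(k-i)G(i)X(k-i)$.

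We call $V$ a *certificate* if, for some $\beta>0$,

$$\dot V(t)\le-\beta|x(t)|^2\quad(t\ge0),\qquad\text{respectively}\qquad V(k+1)-V(k)\le-\beta|x(k)|^2\quad(k\ge0). \tag{5}$$

This is required only along solutions with compactly supported initial function and, in continuous time, with $x\in C^\infty(\mathbb R)$. Such a weak requirement strengthens the impossibility results. The certificates that we construct satisfy (5) for all bounded continuous initial functions.

For a given kernel and a given $m$, define

$$\mu_r=\inf\{\mu:\ \text{some stable system with sensitivity }\mu\text{ has no certificate in }\mathcal L(r,m)\},$$

where systems of all dimensions are admitted.

**Remark 1.** Changing the order of integration turns the double and triple integrals of [9] into single integrals with nonincreasing weights. Hence the LKFs of Propositions 1, 2 and 3 of [9] lie in $\mathcal L(1,1)$, $\mathcal L(2,1)$ and $\mathcal L(h+1,1)$. If an LMI is obtained by bounding the derivative of (4) with valid inequalities, its strict feasibility yields a certificate. The inequalities may use any number of further auxiliary functions, since only those in $\eta$ are counted.

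### 2.2 Certificates from the Jensen inequality

A *reduced model of order $r$* consists of exponentially decaying scalar functions $g_1,\dots,g_r,R$ with $\|R\|_1=1$, a Hurwitz matrix $F$, and real coefficients such that

$$\dot\zeta=F\zeta+b_0x+b_1(R*x),\qquad K*x=c^T\zeta+d_0x+d_1(R*x) \tag{6}$$

for all bounded continuous scalar signals $x$, where $\zeta=\operatorname{col}\{g_j*x\}$. Its *error* is $\varepsilon=\|E\|_\infty$, where $E(s)=d_1+c^T(sI-F)^{-1}b_1$. In discrete time $\dot\zeta$ becomes $\zeta(k+1)$, $F$ is Schur, and $s=1/w$.

In particular, an approximation $c^Te^{F\theta}b_0$ of $K$ with $L^1$ error $\varepsilon$ gives a reduced model with error $\varepsilon$: take $b_1=0$, $d_0=0$, $d_1=\varepsilon$. The same holds for an $\ell^1$ approximation $c^TF^{i-1}b_0$ of $p(i)$, $i\ge1$, with $d_0=p(0)$.

**Lemma 1.** *If there is a reduced model of order $r$ with error $\varepsilon$, then every stable system with $2\varepsilon\mu<1$ has a certificate in $\mathcal L(r,1)$ built on $g_1,\dots,g_r$. Hence $\mu_r\ge1/(2\varepsilon)$.*

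**Proof:** By (6), the vector $\xi=\operatorname{col}\{x,C\zeta_1,\dots,C\zeta_r\}$ obeys a finite-dimensional system with input $u=R*Cx$. Put $M=C\Delta^{-1}B$. Transforming (6) gives

$$d_0+c^T(sI-F)^{-1}b_0=\hat K-E\hat R,\qquad|\hat R|\le1.$$

The characteristic polynomial of the $\xi$-system is therefore a power of $\det(sI-F)$ times $\det\Delta\,\det(I+E\hat RM)$. It has no zeros in $\operatorname{Re}s\ge0$. The transfer function from $u$ to $Cx$ is $(I+E\hat RM)^{-1}ME$, whose norm is at most $\varepsilon\mu/(1-\varepsilon\mu)<1$.

The strict bounded real lemma [6] now gives $W_0\succ0$ and $\beta>0$ with

$$\tfrac{d}{dt}\,\xi^TW_0\xi\le|u|^2-|Cx|^2-\beta|\xi|^2.$$

Let $V_G(t)=\int_0^\infty|R(\theta)|\int_{t-\theta}^t|Cx(s)|^2ds\,d\theta$. Inequality (1), with weight $|R|$ and $\omega(\theta)=\operatorname{sign}R(\theta)\,Cx(t-\theta)$, gives $\dot V_G\le|Cx|^2-|u|^2$. Thus $\xi^TW_0\xi+V_G$ is a certificate.

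In discrete time use $M=wC\Delta^{-1}B$, the discrete bounded real lemma [6], and $V_G(k)=\sum_i|R(i)|\sum_{s=k-i}^{k-1}|Cx(s)|^2$. ∎

Taking $R$ equal to the kernel itself shows that $\mu_r\ge1/2$ for every $r$.

### 2.3 A loop with two cancelling paths

The main counterexamples send one signal along two paths of $2q$ stages each, where from now on $q=m+1$. The paths contain the same stages in a different order, and their difference is fed back with gain $\gamma>0$.

Let $J$ be the $2q\times2q$ matrix with ones on the first subdiagonal and zeros elsewhere. Put

$$S=\operatorname{diag}\{J,J\},\qquad \mathbf b=\mathbf e_1+\mathbf e_{2q+1},\qquad \mathbf c=\mathbf e_{2q}-\mathbf e_{4q},\qquad S_\gamma=S+\gamma\,\mathbf b\mathbf c^T.$$

**Lemma 2.** *Let $D$ be a complex diagonal $4q\times4q$ matrix whose first $2q$ and last $2q$ diagonal entries have equal products. Then $\det(I-DS_\gamma)=1$. If also $\|D\|\le2$, then $\|S_\gamma(I-DS_\gamma)^{-1}\|\le\kappa(1+\gamma)$.*

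**Proof:** The matrix $DS$ is nilpotent. Put $Y=(I-DS)^{-1}=\sum_{j<2q}(DS)^j$. The number $\mathbf c^TYD\mathbf b$ is the difference of the two products, so it vanishes. The rank-one update formulas give the determinant, and also $(I-DS_\gamma)^{-1}=Y+\gamma YD\mathbf b\mathbf c^TY$. Hence

$$S_\gamma(I-DS_\gamma)^{-1}=SY+\gamma(I+SYD)\mathbf b\mathbf c^TY,$$

and the bound follows. ∎

## 3 Continuous-time systems with gamma-distributed delays

Let $N\ge2$ be an integer, let $T,h>0$, and let

$$K(\theta)=\frac{(\theta-h)^{N-1}e^{-(\theta-h)/T}}{T^N(N-1)!}\quad(\theta\ge h),\qquad K(\theta)=0\quad(\theta<h). \tag{7}$$

Then $\hat K(s)=e^{-hs}(Ts+1)^{-N}$. The following theorem answers Question 1.

**Theorem 1.** *There is $\kappa=\kappa(N,m)$ such that, for all $T,h>0$ and $r\ge2N+1$,*

$$\kappa^{-1}\Big(1+\frac{rT}{h}\Big)^N\le\mu_r\le\kappa\Big(1+\frac{rT}{h}\Big)^N. \tag{8}$$

*The right-hand inequality holds for all $r\ge1$. It is witnessed by systems of dimension $4(m+1)(N+1)$ that are stable for every delay kernel.*

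### 3.1 Attainability

**Lemma 3.** *For $r\ge2N+1$, the kernel (7) is within $L^1$ distance $\kappa(h/(rT))^N$ of a function $c^Te^{F\theta}b_0$, where $F$ is Hurwitz of size at most $r$.*

**Proof:** See Appendix A.

Lemmas 1 and 3, together with $\mu_r\ge1/2$, give the left-hand inequality in (8).

### 3.2 Impossibility

Let $n=4q(N+1)$. A change of time unit preserves $h/T$, the sensitivity and the class $\mathcal L(r,m)$. We may thus assume $h=4nr+2$. It then suffices to find a stable system with $\mu\le\kappa(1+T)^N$ and no certificate.

*The system.* Let $P_1(s)=(s+1)^{N+1}$ and $P_2(s)=(s+2)^{N+1}$. Polynomials act on signals through $s=\partial$. For scalar signals $u_j,v_j$, $1\le j\le2q$, put $u_0=v_0=\gamma(u_{2q}-v_{2q})$ and consider

$$\begin{aligned}P_1u_j&=K*(T\partial+1)^Nu_{j-1},& P_2v_j&=K*(T\partial+1)^Nv_{j-1}&&(j\le q),\\ P_2u_j&=K*(T\partial+1)^Nu_{j-1},& P_1v_j&=K*(T\partial+1)^Nv_{j-1}&&(j>q).\end{aligned} \tag{9}$$

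The state $x\in\mathbb R^n$ consists of these $4q$ signals and their first $N$ derivatives. Then (9) has the form (2) with $A$ Hurwitz and $C=S_\gamma C_0$, where $C_0x$ lists the signals $(T\partial+1)^Nu_j$ and $(T\partial+1)^Nv_j$.

The matrix $\Phi=C_0(sI-A)^{-1}B$ is diagonal with entries $(Ts+1)^N/P_i(s)$. On $\operatorname{Re}s\ge0$ we have $\|\Phi\|\le(1+T)^N$ and $\|\hat K\Phi\|\le1$. Lemma 2 with $D=\hat K\Phi$ gives $\det\Delta=\det(sI-A)$, and this identity holds for any kernel. Since $C\Delta^{-1}B=S_\gamma(I-DS_\gamma)^{-1}\Phi$, the lemma also gives

$$\mu\le\kappa(1+\gamma)(1+T)^N. \tag{10}$$

*The gain.* Fix a nonzero $\varphi\in C_c^\infty(0,1)$. Let $a,b$ range over real polynomials of degree at most $N+m$. The polynomials $P_1^q$ and $P_2^q$ are coprime and have degree $q(N+1)>N+m$. Thus $aP_2^q+bP_1^q=0$ forces $a=b=0$.

No nonzero differential operator with constant coefficients annihilates $\varphi$. Hence $\|(aP_2^q+bP_1^q)\varphi\|_2$ is a norm on the finite-dimensional space of pairs $(a,b)$. We can therefore fix $\gamma=\gamma(N,m)$ such that

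$$\|aP_1^qP_2^{2q}\psi\|_2\le\gamma\,\|(aP_2^q+bP_1^q)\psi\|_2\qquad\text{for all such }a,b \tag{11}$$

holds with $\psi=\varphi$. By disjointness of supports, (11) also holds for every

$$\psi(t)=\sum_{i=0}^{2nr}c_i\,\varphi(t+h-i). \tag{12}$$

These functions are supported in $(-h,-h/2)$.

*A train of pulses.* For smooth $u$ vanishing near $-\infty$ we have $K*(T\partial+1)^Nu=u(\cdot-h)$. Put $\psi_j=\psi(\cdot-jh)$. For $1\le j\le q$, define

$$\begin{aligned}u_j&=\gamma P_1^{q-j}P_2^q\psi_{q+j}+\mathbf 1_{\{j=q\}}P_1^qP_2^{2q}\psi,& v_j&=\gamma P_1^qP_2^{q-j}\psi_{q+j},\\ u_{q+j}&=P_1^qP_2^{2q-j}\psi_j+\gamma P_2^{q-j}\psi_{2q+j},& v_{q+j}&=\gamma P_1^{q-j}\psi_{2q+j}.\end{aligned}$$

Then $u_0=v_0=\gamma P_1^qP_2^q\psi_q$, and substitution shows that (9) holds for $t\ge0$. This solution is smooth and compactly supported.

At negative times the only nonzero signal is $u_q=P_1^qP_2^{2q}\psi$. Let $t_*=(2q-\frac12)h$. On $(t_*-h/2,t_*)$ the only nonzero signals are $u_q=\gamma P_2^q\psi_{2q}$ and $v_q=\gamma P_1^q\psi_{2q}$. Moreover, $x(0)=x(t_*)=0$.

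*The contradiction.* Suppose that $V\in\mathcal L(r,m)$ is a certificate. The conditions $\eta(0)=\eta(t_*)=0$ are $2nr$ homogeneous linear equations in the $2nr+1$ coefficients of (12). Choose a nonzero solution.

Write $G(h/2)=\sum_\nu\ell_\nu\ell_\nu^T$. Where only $u_q$ and $v_q$ are nonzero, we have $\ell_\nu^TX=a_\nu u_q+b_\nu v_q$, with polynomials $a_\nu,b_\nu$ of degree at most $N+m$.

At time $0$ the initial pulse occupies lags $\theta>h/2$. At time $t_*$ the latest pulse occupies lags $\theta<h/2$. The monotonicity and positivity of $G$, together with (11), yield

$$V(0)\le\sum_\nu\|a_\nu P_1^qP_2^{2q}\psi\|_2^2\le\gamma^2\sum_\nu\|(a_\nu P_2^q+b_\nu P_1^q)\psi\|_2^2\le V(t_*).$$

Since $x\not\equiv0$ on $(0,t_*)$, this contradicts (5). In view of (10), Theorem 1 is proved. ∎

**Remark 2.** By (8), covering all stable systems with sensitivity below a level $\bar\mu$ takes on the order of $(h/T)\bar\mu^{1/N}$ auxiliary functions as $\bar\mu\to\infty$. The gap is responsible for this growth. For $h=0$ the kernel has an exact realization of order $N$, so $\mu_N=\infty$. The impossibility proof does not use $W\succeq0$, so it also covers an indefinite $W$.

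### 3.3 Example 1

The continuous-time LKFs of [9] have $m=1$ and $G=\operatorname{diag}\{G^0,G^1\}$, with no cross terms between $x$ and $\dot x$. For such functionals three states suffice. Normalize $h=12r+2$ and take

$$A=\begin{bmatrix}0&1&0\\0&0&1\\-1&-3&-3\end{bmatrix},\qquad B=\gamma\begin{bmatrix}0&0\\1&0\\-3&-1\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix}.$$

For every kernel,

$$\det\Delta=(s+1)^3,\qquad C\Delta^{-1}B=\frac{\gamma}{(s+1)^3}\begin{bmatrix}1\\s\end{bmatrix}\begin{bmatrix}s&-1\end{bmatrix},\qquad\mu=\gamma.$$

Matrix pencils with constant spectrum, such as $A+zBC$, are classical; see [12].

Take $\psi$ as in (12) with $n=3$. Use the initial function $x_1=x_3=0$, $x_2=\phi:=-(T\partial+1)^N(\partial+1)^3\psi$. For $t\ge0$ the solution is

$$x_1=\gamma\psi_1,\qquad x_2=\dot x_1,\qquad x_3=\ddot x_1-\gamma K*x_1,$$

and $K*x_1=0$ on $[0,h]$. Choose $\psi\ne0$ with $\eta(0)=\eta(h/2)=0$. Products of consecutive derivatives of $\psi$ integrate to zero. With the weights evaluated at $h/2$, it follows that

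$$V(0)\le G^0_{22}\|\phi\|_2^2+G^1_{22}\|\dot\phi\|_2^2,\qquad V(h/2)\ge\gamma^2\big(G^0_{22}\|\dot\psi\|_2^2+G^1_{22}\|\ddot\psi\|_2^2\big).$$

Because the bump $\varphi$ is fixed, both $\|\phi\|_2/\|\dot\psi\|_2$ and $\|\dot\phi\|_2/\|\ddot\psi\|_2$ are at most $\kappa(1+T)^N$. So no certificate of this form exists for $\gamma\ge\kappa(1+T)^N$, although all characteristic roots remain at $-1$.

## 4 Discrete-time systems with general delay distributions

In this section we assume that

- **(H1)** $p(i)=O(\varrho^i)$ for some $0<\varrho<1$;
- **(H2)** $\hat p$ is not an algebraic function.

Let $\mathcal H=[p(k+i)]_{k\ge0,\,i\ge1}$ be the Hankel operator of $p$ on $\ell^2$. It is compact, with singular values $1\ge\sigma_0\ge\sigma_1\ge\cdots$. All of them are positive by Kronecker's theorem, since $\hat p$ is not rational.

**Theorem 2.** *Assume (H1) and (H2), and put $L_r=2+|\ln\sigma_r|$. There is $\kappa=\kappa(p,m)$ such that, for all $r\ge0$,*

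$$\frac1{\kappa L_r\sigma_r}\le\mu_r\le\frac{L_r^{\kappa}}{\sigma_r}. \tag{13}$$

The counterexamples form a one-parameter family of dimension $n=4q$, which does not depend on $p$:

$$A=\operatorname{diag}\{0_q,\tfrac12I_q,\tfrac12I_q,0_q\},\qquad B=I,\qquad C=S_\gamma. \tag{14}$$

We write $x=\operatorname{col}\{u_1,\dots,u_{2q},v_1,\dots,v_{2q}\}$. Lemma 2 with $D=w\hat p\,(I-wA)^{-1}$ shows that, for every distribution $p$,

$$\det\Delta=(1-w/2)^{2q},\qquad\mu\le\kappa(1+\gamma). \tag{15}$$

Pulses no longer stay separated in time, so signals from different stages could cancel inside $V$. We exclude this by (H2) and the following lemma.

**Lemma 4.** *Let $\mathcal F$ be a finite-dimensional normed space of functions holomorphic in a disk $|w|<R_1$, where $R_1>1$. There is $\kappa$, depending only on $\mathcal F$, with the following property. If $f\in\mathcal F$, $\chi$ is a bounded sequence, and all Taylor coefficients of $f\hat\chi$ have modulus at most $\alpha$, then*

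$$\|f\|\max_{k\le\tau}|\chi(k)|\le\kappa\tau^\kappa\alpha\qquad\text{for all integers }\tau\ge1.$$

**Proof:** See Appendix B.

**Proposition 1.** *Assume (H1) and (H2), and let (14) have a certificate in $\mathcal L(r,m)$ with auxiliary sequences $g_j$. Let $\psi=(\psi_i)_{i\ge1}$ be real and finitely supported, with $\sum_ig_j(i)\psi_i=0$ for all $j$. Then*

$$\gamma\max_{k\le\tau}|(\mathcal H\psi)(k)|\le\kappa\tau^\kappa\|\psi\|_2\qquad\text{for all integers }\tau\ge1, \tag{16}$$

*where $\kappa$ depends only on $p$ and $m$.*

**Proof:** Start from $u_q(-i)=\psi_i$, $i\ge1$, with all other initial values zero. Then $\eta(0)=0$. With $\chi=\mathcal H\psi$, the solution satisfies $\Delta\hat x=w\hat\chi\,\mathbf e_{q+1}$.

Put $U=w\hat p$ and $\delta=(1-w/2)^{-1}$. For $1\le j\le q$, the components of $\Delta^{-1}\mathbf e_{q+1}$ are

$$\begin{aligned}u_j&:\ \gamma\delta^qU^{q+j-1},& v_j&:\ \gamma\delta^{q+j}U^{q+j-1},\\ u_{q+j}&:\ \delta^jU^{j-1}+\gamma\delta^{q+j}U^{2q+j-1},& v_{q+j}&:\ \gamma\delta^{2q}U^{2q+j-1}.\end{aligned} \tag{17}$$

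Write $G(0)$ as a sum of $n(m+1)$ matrices $\ell\ell^T$. To each $\ell=\operatorname{col}\{\ell^0,\dots,\ell^m\}$ associate the polynomial vector $\ell(w)=\sum_i\ell^iw^i$. Let $a(w)$ and $b(w)$ be its entries in the positions $u_q$ and $v_q$, and let $|a|$ be the sum of the moduli of the coefficients of $a$. Fix the summand with the largest $|a|$.

We have $W\succeq0$ and $0\preceq G(i)\preceq G(0)$, and $V$ is nonincreasing. Together with Young's inequality, this gives

$$|\ell^TX(k)|^2\le V(k)\le V(0)\le n(m+1)\,|a|^2\|\psi\|_2^2\qquad(k\ge0). \tag{18}$$

If $a=0$, then (5) and (18) force $x(k)=0$ for all $k\ge0$. In that case $\chi=0$ and (16) holds. Assume now that $a\ne0$.

Put $f=\ell^T(w)\Delta^{-1}\mathbf e_{q+1}$. The $k$-th Taylor coefficient of $wf\hat\chi$ differs from $\ell^TX(k)$ only by terms from the initial function, of total modulus at most $|a|\,\|\psi\|_2$. By (18), all coefficients of $f\hat\chi$ are thus bounded by $\kappa|a|\,\|\psi\|_2$.

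By (17), $f$ belongs to the space

$$\mathcal F=\Big\{\delta^{2q}\sum_{j=0}^{3q-1}\pi_jU^j:\ \pi_j\text{ real polynomials of degree at most }m+2q\Big\}.$$

This space depends only on $p$ and $m$, and by (H1) it satisfies the hypothesis of Lemma 4. Fix a norm on it. By (H2), the $\pi_j$ are uniquely and linearly determined by the element of $\mathcal F$.

The power $U^{2q-1}$ occurs in (17) only in the positions $u_q$ and $v_q$. Hence, for our $f$,

$$\pi_{2q-1}=\gamma\big[a(w)(1-w/2)^q+b(w)\big].$$

Since $\deg b\le m<q$, the polynomial $\gamma a$ is the quotient of $\pi_{2q-1}$ by $(1-w/2)^q$. It is therefore a fixed linear function of $f$, so $\gamma|a|\le\kappa\|f\|$. Lemma 4 and division by $|a|$ give (16). ∎

**Proof of Theorem 2:** By (H1) there is a positive integer $\tau\le\kappa L_r$ with $\sum_{i>\tau}p(i)\le\sigma_r/4$. Let $\mathcal H_\tau$ be the Hankel operator of $p$ truncated after $i=\tau$. Its nonzero entries lie in the first $\tau$ rows and columns, and $\|\mathcal H-\mathcal H_\tau\|\le\sigma_r/4$. So $\mathcal H_\tau$ has $r+1$ singular values of size at least $3\sigma_r/4$. In particular $r<\tau$.

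*Impossibility.* Suppose that (14) has a certificate. The span of the corresponding $r+1$ right singular vectors contains a unit vector $\psi$ with $\sum_ig_j(i)\psi_i=0$ for all $j$. The first $\tau$ entries of $\mathcal H\psi$ have Euclidean norm at least $\sigma_r/2$, so one of them has modulus at least $\sigma_r/(2\sqrt\tau)$. Proposition 1 gives $\gamma\le\kappa\tau^\kappa/\sigma_r$. For larger $\gamma$ there is no certificate, and (15) yields the right-hand inequality in (13).

*Attainability.* By the Adamyan–Arov–Krein theorem ([1], [13, Ch. 4]), there is a unique Hankel operator $\tilde{\mathcal H}$ of rank at most $r$ with $\|\mathcal H-\tilde{\mathcal H}\|=\sigma_r$. By uniqueness it is real. By Kronecker's theorem its sequence is $\tilde p(i)=c^TF^{i-1}b_0$, with $F$ Schur of size at most $r$.

We pass to the $\ell^1$ norm through the trace norm, in the spirit of [7]. The operator $\mathcal H_\tau-\tilde{\mathcal H}$ has rank at most $2\tau$ and norm at most $5\sigma_r/4$, so its trace norm is at most $5\tau\sigma_r/2$. The trace norm dominates the absolute sum along any diagonal, and two adjacent diagonals contain the whole sequence. Therefore

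$$\sum_{i\ge1}|p(i)-\tilde p(i)|\le5\tau\sigma_r+\sigma_r/4\le\kappa L_r\sigma_r. \tag{19}$$

Lemma 1 completes the proof. ∎

## 5 Discrete-time systems with Poisson-distributed delays

Fix $\lambda>0$ and an integer gap $h\ge0$. Let $\mathrm P(i)=e^{-\lambda}\lambda^i/i!$. Let $p(i)=\mathrm P(i-h)$ for $i\ge h$, and $p(i)=0$ otherwise. Then $\hat p(w)=w^he^{\lambda(w-1)}$, so (H1) and (H2) hold.

**Theorem 3.** *There is $\kappa=\kappa(\lambda,h,m)$ such that, for all $r\ge2$,*

$$r^{-\kappa}\Big(\frac{4r}{e\lambda}\Big)^{2r}\le\mu_r\le r^{\kappa}\Big(\frac{4r}{e\lambda}\Big)^{2r}. \tag{20}$$

*For large $r$, the left-hand bound is attained by the shifted kernels $g_j(0)=0$, $g_j(i)=p(i+j-1)$ for $i\ge1$, where $1\le j\le r$.*

**Proof:** By Stirling's formula,

$$\epsilon_d:=\frac{\lambda^{2d+1}(d!)^2}{(2d)!\,(2d+1)!}\sim\frac{\lambda}{4d}\Big(\frac{e\lambda}{4d}\Big)^{2d}.$$

*Right-hand bound.* Trefethen [16] proved that the error of best uniform approximation to $e^{\lambda w}$ on $|w|\le1$ by rational functions of type $(r,r)$ is $(1+o(1))\epsilon_r$.

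The function $\mathrm P(0)+\sum_{i\ge1}\tilde p(i+h)w^i$ is of this type. By (19) it is within $\kappa L_r\sigma_r$ of $e^{\lambda(w-1)}$. Hence $\epsilon_r\le\kappa L_r\sigma_r\le\kappa\sqrt{\sigma_r}$. This gives first $L_r=O(r\ln r)$ and then $1/\sigma_r\le r^\kappa/\epsilon_r$. Theorem 2 now yields the bound.

*Left-hand bound.* Since $\mu_r\ge1/2$, it suffices to treat large $r$. Put $d=r-h$ and

$$Q(w)=\sum_{l=0}^dQ_lw^l,\qquad Q_l=\frac{(-\lambda)^l}{l!}\prod_{i=0}^{l-1}\frac{d-i}{2d-i}.$$

The classical remainder formula for the diagonal Padé approximant [3] is

$$Q(w)e^{\lambda w}-Q(-w)=\frac{(-1)^d(\lambda w)^{2d+1}}{(2d)!}\int_0^1e^{\lambda wu}u^d(1-u)^d\,du. \tag{21}$$

By dominated convergence, $Q(w)\to e^{-\lambda w/2}$ uniformly on $|w|\le1$. So $|Q|\ge1/\kappa$ there for large $d$.

Define $\zeta_j=g_j*x$ for $1\le j\le r+1$, with $g_j$ given by the formula in the statement. Then

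$$\zeta_j(k+1)=\zeta_{j+1}(k)+p(j)x(k),\qquad p*x=\zeta_1+p(0)x,\qquad\sum_{l=0}^dQ_l\zeta_{r+1-l}=R_0*x.$$

Here $R_0(0)=0$, and for $i\ge1$ the number $R_0(i)$ is $e^{-\lambda}$ times the coefficient of $w^{i+d}$ in (21). These coefficients have one sign, so evaluation at $w=1$ gives $0<\|R_0\|_1\le\epsilon_d$.

Eliminating $\zeta_{r+1}$ yields a reduced model with

$$R=R_0/\|R_0\|_1,\qquad\det(I-wF)=Q(w),\qquad E=\|R_0\|_1\,w^r/Q(w).$$

Its error is at most $\kappa\epsilon_{r-h}\le r^\kappa\epsilon_r$. Lemma 1 completes the proof. ∎

**Remark 3.** Raising $r$ by one multiplies $(4r/(e\lambda))^{2r}$ by a factor of order $r^2$. So (20) determines the necessary number of auxiliary sequences up to an additive constant. To cover all stable systems with sensitivity below $\bar\mu$, this number is

$$r_*+O(1),\qquad\text{where}\quad2r_*\ln\frac{4r_*}{e\lambda}=\ln\bar\mu,\qquad r_*\sim\frac{\ln\bar\mu}{2\ln\ln\bar\mu}\quad(\bar\mu\to\infty).$$

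For $h=0$, the signals $\zeta_1,\zeta_2$ are the signals $f(k),q(k)$ of [9], up to multiples of $x(k)$. Iterating that augmentation, in the spirit of [10], is therefore optimal up to a bounded number of terms when the weight $|R|$ is used.

### 5.1 Example 2

The summation inequality of [9] uses the weight $\mathrm P(i+1)$ and a polynomial of degree one. Its natural extension augments the state with higher polynomial moments:

$$g_j(h+i)=\mathrm P(i+1)\pi_j(i)\quad(i\ge0),\qquad\deg\pi_j<r. \tag{22}$$

Since $\lambda\mathrm P(i)=(i+1)\mathrm P(i+1)$, this includes the Charlier moments of degree below $r-1$. We show that this extension is far from optimal.

Suppose that (14) has a certificate with auxiliary sequences (22), where $r\ge2$. Take

$$\psi_{h+1+l}=\frac{(-1)^l\binom rl}{\mathrm P(l+2)}\qquad(0\le l\le r),$$

and $\psi_i=0$ otherwise. An $r$-th difference annihilates each $\pi_j$, so Proposition 1 applies. Moreover,

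$$(\mathcal H\psi)(2)=\lambda\sum_{l=0}^r\frac{(-1)^l\binom rl}{l+3}=\frac{2\lambda}{(r+1)(r+2)(r+3)},\qquad\|\psi\|_1\le\frac{e^{2\lambda}(r+2)!}{\lambda^{r+2}},$$

where the second bound uses $\binom rl(l+2)!\le(r+2)!/(r-l)!$. Thus (16) with $\tau=2$ gives $\gamma\le r^\kappa(r/(e\lambda))^r$.

By (15), the choice (22) therefore fails on a stable system with

$$\mu\le r^\kappa\Big(\frac r{e\lambda}\Big)^r,$$

whatever admissible $W$ and $G$ and whatever inequality are used. For large $r$ this is below the square root of the optimal level (20). Polynomial moments need $r\ge(2-o(1))r_*$ to reach the level $\bar\mu$, which completes the answer to Question 2.

## 6 Conclusions

Within the class $\mathcal L(r,m)$ with $m$ fixed, we have determined the worst-case reach of $r$ auxiliary functions. The classical Jensen inequality attains it, given a suitable augmentation and weight. A sharper inequality can still help on a particular system, as the examples of [9] show. In the worst case, however, it can save only a constant factor in $r$ for gamma-distributed delays with a gap, and only an additive constant for Poisson-distributed delays.

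The dimension of our counterexamples grows with $m$, and the discrete impossibility result uses $W\succeq0$ and (H2). We have not treated non-integer gamma shapes, algebraic generating functions, or continuous-time integrands that contain filtered or shifted copies of the state.

## Appendix A

**Proof of Lemma 3.** We use Jackson's theorem in $L^1$ [4, Chs. 2 and 7]. Suppose that $f^{(N-2)}$ is absolutely continuous on $[0,1]$ and $f^{(N-1)}$ has bounded variation. Then for each $d\ge N$, some polynomial $\pi$ of degree at most $d$ satisfies

$$\|f-\pi\|_1\le\kappa d^{-N}\operatorname{Var}f^{(N-1)}.$$

The substitution $u=e^{-\theta/h}$, $f(u)=hK(\theta)/u$, is an isometry from $L^1(0,\infty)$ to $L^1(0,1)$. Polynomials of degree at most $d$ correspond to combinations of $e^{-j\theta/h}$, $1\le j\le d+1$. Put $\rho=h/T$. The first formula in (7), extended to all $\theta\ge0$, becomes

$$f_0(u)=\frac{e\rho^N}{(N-1)!}\,y(eu),\qquad y(v)=v^{\rho-1}\ln^{N-1}(1/v).$$

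The kernel $K$ itself becomes $f_0\mathbf 1_{[0,1/e]}$.

The function $y$ has a zero of order $N-1$ at $v=1$, with $|y^{(N-1)}(1)|=(N-1)!$. Repeated differentiation gives

$$|y^{(N)}(v)|\le\kappa\,v^{\rho-1-N}\sum_{j=0}^{N-1}(1+\rho)^{j+1}|\ln v|^j.$$

If $\rho\ge N+1$, the identity $\int_0^1v^{\rho-1-N}|\ln v|^jdv=j!/(\rho-N)^{j+1}$ shows that $\int_0^1|y^{(N)}|\le\kappa$. In this case we take $f=f_0\mathbf 1_{[0,1/e]}$.

If $\rho<N+1$, then $\int_1^e|y^{(N)}|\le\kappa$. In this case we take $f=-f_0\mathbf 1_{(1/e,1]}$. The kernel then corresponds to $f_0+f$, and the part corresponding to $f_0$ has an exact stable realization of order $N$.

In both cases $\operatorname{Var}f^{(N-1)}\le\kappa\rho^N$. Jackson's theorem with $d=r-N-1\ge\max\{N,r/3\}$ gives an approximation of order at most $r$ with error at most $\kappa(\rho/r)^N$. ∎

## Appendix B

**Proof of Lemma 4.** By homogeneity assume $\|f\|=1$. For a point $f_0$ of the unit sphere of $\mathcal F$, choose $R_2\in(1,R_1)$ such that $f_0$ has no zero on $|w|=R_2$. All $f$ near $f_0$ are uniformly bounded away from zero on this circle. By Rouché's theorem they have the same number of zeros $w_i$ inside it.

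Apply the minimum modulus principle to $f/\prod_i(w-w_i)$, and cover the sphere by finitely many such neighbourhoods. We obtain constants $c_0>0$ and $Z$ such that every $f$ on the sphere satisfies

$$|f(w)|\ge c_0\prod_i|w-w_i|\qquad(|w|\le1),$$

with at most $Z$ factors.

The interval $[1-\frac1{2\tau},1-\frac1{4\tau}]$ contains a point $\rho$ at distance at least $1/(8\tau(Z+1))$ from every $|w_i|$. On the circle $|w|=\rho$ we have

$$|f|\ge c_0\big(8\tau(Z+1)\big)^{-Z},\qquad|f\hat\chi|\le\frac{\alpha}{1-\rho}\le4\tau\alpha.$$

Since $\rho^{-k}\le2$ for $k\le\tau$, Cauchy's estimate gives $|\chi(k)|\le\kappa\tau^{Z+1}\alpha$. ∎
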